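\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{$\ell_1$-norm quantile regression screening rule via one primal comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A safe screening rule detects zero coefficients of a sparse regression before the regression is solved. For $\ell_1$-norm quantile regression, Shang and Kong derived a closed-form rule from strong duality and a geometric analysis with nine subcases. In this paper, we give a short proof that needs neither. We shrink one coefficient of a minimizer, rescale the vector and compare objective values. The rule then follows from the triangle and Cauchy--Schwarz inequalities. The proof covers every quantile level, every design matrix and every minimizer. One sign in the arXiv statement of the rule must be corrected: we show that, as printed, the rule can discard an active feature at every quantile level other than the median.
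\end{abstract}
\begin{IEEEkeywords}
$\ell_1$-norm quantile regression, Safe screening, Positive homogeneity, Elementary proof.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{D}{ata} with many features and heavy-tailed noise call for estimators that are both sparse and robust. A standard example is the $\ell_1$-norm quantile regression (Li and Zhu \cite{LZ})
\begin{equation}\label{eq:model}
\min_{\beta\in\mathbb{R}^p}\ \sum_{i=1}^n\rho_\tau\big(y_i-(X\beta)_i\big)+\lambda\|\beta\|_1,
\end{equation}
where $y\in\mathbb{R}^n$, $X=(X_{\cdot1},\dots,X_{\cdot p})\in\mathbb{R}^{n\times p}$, $\lambda>0$, $\tau\in(0,1)$ and $\rho_\tau(\xi)=\max\{\tau\xi,(\tau-1)\xi\}$. When $p$ is large, it pays to remove in advance the columns whose coefficients must vanish.

Rules of this kind are called safe. El Ghaoui et al. \cite{EVR} introduced them for general convex losses, including nonsmooth ones. They confine the dual solution to a simple region and maximize the correlation with each feature over that region. Xiang et al. \cite{XWR} carried out this maximization for a ball cut by one or two half-spaces. Herzet et al. \cite{HED} proposed tests for convex problems that need no such region. For the model \eqref{eq:model}, Shang and Kong \cite{SK} used the ball circumscribed about the dual box, cut by two parallel half-spaces, and obtained a closed-form rule \cite[Theorem 3.3]{SK}. Their proof constructs the dual problem, invokes strong duality and the Karush--Kuhn--Tucker (KKT) system, and evaluates the maximum in nine subcases. One could replace the last step by an appeal to \cite{XWR}, but this only moves the computation elsewhere and leaves the duality theory in place.

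In this paper, we prove the rule of \cite{SK} directly from \eqref{eq:model}. The idea is that the loss and the penalty are both positively homogeneous of degree one. Hence rescaling a minimizer brings the optimal value into the comparison, and this single number can replace the dual solution. No dual problem, optimality condition or cited result is used, and the nine subcases become one computation.

The argument has two close precedents. For the absolute loss, Wang \cite[Section 2]{W} observed, by setting a coefficient to zero, that a feature is inactive once $\lambda$ exceeds its $\ell_1$ norm. That is the case $s=0$ of our Lemma \ref{lem:key}. For $s>0$, the inequality in that lemma is the general test of El Ghaoui et al. \cite[eq.~(7)]{EVR} specialized to $\rho_\tau$, which they reach by dualizing twice. Our Lemma \ref{lem:value} is a primal form of their dual scaling bound, also used in \cite{SK}. What we add is the rescaling proof of Lemma \ref{lem:key} and the direct passage from it to the closed form.

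The statement also needs one correction. In the arXiv text of \cite{SK}, to which all our references point, the term $(\tau-\frac12)\sum_iX_{ij}$ does not change sign when $X_{\cdot j}$ is replaced by $-X_{\cdot j}$. With that formula the theorem is false for every $\tau\ne\frac12$. We prove it with the sign corrected and with no additional hypothesis.

Section 2 fixes the notation. Section 3 contains the proof and then matches our formula with those of \cite{SK}. Section 4 gives the counterexample to the printed sign and a worked example. Section 5 concludes.

\section{Preliminaries}

This section defines the quantities that appear in the rule. Let $R=\sqrt n/2$ and, for $z\in\mathbb{R}^n$,
\[
L(z)=\sum_{i=1}^n\rho_\tau(z_i),\qquad m(z)=\Big(\tau-\frac12\Big)\sum_{i=1}^nz_i .
\]
Since $\rho_\tau(\xi)=\frac12|\xi|+(\tau-\frac12)\xi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L}
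L(z)=\tfrac12\|z\|_1+m(z)\le R\|z\|_2+m(z).
\end{equation}
The equality in \eqref{eq:L} shows that $L(z+z')\le L(z)+L(z')$ and $L(tz)=tL(z)$ for $t\ge0$. We take $y\neq0$, as the formulas of \cite{SK} require. If $y=0$, the only minimizer of \eqref{eq:model} is $0$.

\begin{Definition}
Let $q_i$ be $\tau$, $0$ or $\tau-1$ according as $y_i$ is positive, zero or negative, and let $\zeta=X^Tq$. As in \cite{SK},
\[
\lambda_{\max}=\max_{j,\ \sigma=\pm1}\Big\{\sigma\zeta_j+\sum_{i:\,y_i=0}\rho_\tau(\sigma X_{ij})\Big\}.
\]
\end{Definition}

We use only that $\lambda_{\max}\ge\|\zeta\|_\infty$, which holds because $\rho_\tau\ge0$. Fix $\lambda\in(0,\lambda_{\max}]$ and put
\[
b_1=L(y)-m(y),\qquad b_2=\frac{\lambda}{\lambda_{\max}}L(y)-m(y).
\]
Then $-\frac12\|y\|_1\le-m(y)<b_2\le b_1=\frac12\|y\|_1\le R\|y\|_2$. So there are unique angles $0\le\varphi_1\le\varphi_2<\pi$ with
\[
b_k=R\|y\|_2\cos\varphi_k,\qquad k=1,2.
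\]

\begin{Definition}
For $x\in\mathbb{R}^n$, let $\gamma\in[0,\pi]$ be the angle between $x$ and $y$ (arbitrary if $x=0$), and set
\begin{equation}\label{eq:P}
P(x)=m(x)+R\|x\|_2\max_{\varphi_1\le\varphi\le\varphi_2}\cos(\gamma-\varphi).
\end{equation}
Write $P_j^{\pm}(\lambda)=P(\pm X_{\cdot j})$.
\end{Definition}

This is a closed form, since the maximum is attained at the point of $[\varphi_1,\varphi_2]$ nearest to $\gamma$.

\section{$\ell_1$-norm quantile regression screening rule}

In this section, we derive an inequality satisfied by every active feature, bound the optimal value, and combine the two. Let $\beta$ be any minimizer of \eqref{eq:model}, and let
\[
v=L(y-X\beta)+\lambda\|\beta\|_1
\]
be the optimal value.

\begin{Lemma}\label{lem:key}
If $\beta_j\ne0$ and $x=\sign(\beta_j)X_{\cdot j}$, then
\[
\lambda+sv\le L(x+sy)\qquad\text{for all } s\in\mathbb{R}.
\]
\end{Lemma}
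\begin{proof}
Choose $0<\varepsilon\le|\beta_j|$ with $1+\varepsilon s>0$. Obtain $\beta'$ from $\beta$ by moving $\beta_j$ a distance $\varepsilon$ toward $0$. The objective at $\beta'/(1+\varepsilon s)$ is at least $v$, so
\begin{align*}
(1+\varepsilon s)v&\le L\big((1+\varepsilon s)y-X\beta'\big)+\lambda\|\beta'\|_1\\
&=L\big(y-X\beta+\varepsilon(x+sy)\big)+\lambda\|\beta\|_1-\varepsilon\lambda\\
&\le v+\varepsilon L(x+sy)-\varepsilon\lambda .
\end{align*}
Subtract $v$ and divide by $\varepsilon$.
\end{proof}

\begin{Lemma}\label{lem:value}
We have $b_2\le v-m(y)\le b_1$.
\end{Lemma}
\begin{proof}
Comparison with the zero vector gives $v\le L(y)$. Since $\langle q,z\rangle\le L(z)$ for all $z$, with equality at $z=y$,
\begin{align*}
L(y)&=\langle q,y-X\beta\rangle+\langle\zeta,\beta\rangle\\
&\le L(y-X\beta)+\lambda_{\max}\|\beta\|_1\le\frac{\lambda_{\max}}{\lambda}\,v.\qedhere
\end{align*}
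\end{proof}

These two lemmas yield the screening rule.

\begin{Theorem}\label{thm:main}
Let $\lambda\in(0,\lambda_{\max}]$ and $j\in\{1,\dots,p\}$. If
\[
\max\{P_j^+(\lambda),P_j^-(\lambda)\}<\lambda,
\]
then $\beta_j=0$ for every minimizer $\beta$ of \eqref{eq:model}.
\end{Theorem}
\begin{proof}
Suppose $\beta_j\neq0$ and let $x=\sign(\beta_j)X_{\cdot j}$. We show that $\lambda\le P(x)$. By Lemma \ref{lem:value},
\[
v-m(y)=R\|y\|_2\cos\varphi\quad\text{for some }\varphi\in[\varphi_1,\varphi_2].
\]
The coordinate of $x$ along $y$ is $a=\|x\|_2\cos\gamma$, and its part orthogonal to $y$ has length $h=\|x\|_2\sin\gamma$. Given $u\in\mathbb{R}$, take $s=(u-a)/\|y\|_2$, so that $\|x+sy\|_2=\sqrt{u^2+h^2}$. Lemma \ref{lem:key} and \eqref{eq:L} give
\begin{align*}
\lambda-m(x)&\le R\|x+sy\|_2-s\big(v-m(y)\big)\\
&=Ra\cos\varphi+R\big[\sqrt{u^2+h^2}-u\cos\varphi\big].
\end{align*}
Put $u=h\cot\varphi$, or let $u\to+\infty$ if $\varphi=0$. The square bracket becomes $h\sin\varphi$. Hence
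\[
\lambda\le m(x)+R\|x\|_2\cos(\gamma-\varphi)\le P(x).\qedhere
\]
\end{proof}

The proof is now complete. The following remarks only compare the statement with \cite{SK}.

\begin{Remark}[The bound is that of \cite{SK}]
In \cite[Lemmas 3.3 and 3.4]{SK}, the second term of \eqref{eq:P} is written as $d\|x\|_2$, where $d$ has five branches in terms of $\rho=R$ and $t_k=|b_k|/\|y\|_2$. The conditions with $b_1<0$, and so the fifth branch, never occur, because $b_1=\frac12\|y\|_1$. In the others, substitute
\begin{gather*}
\sign(b_k)\,t_k=R\cos\varphi_k,\qquad \sqrt{R^2-t_k^2}=R\sin\varphi_k,\\
1/\cos\gamma-\tan\gamma\sin\gamma=\cos\gamma .
\end{gather*}
The first branch is $R$ for $\varphi_1\le\gamma\le\varphi_2$. The second is $R\cos(\gamma-\varphi_1)$ for $\gamma<\varphi_1$. The third ($b_2\ge0$) and the fourth ($b_2<0$, their Subcase 2-3) are both $R\cos(\gamma-\varphi_2)$ for $\gamma>\varphi_2$. This agrees with \eqref{eq:P}.

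The same term is first introduced in \cite{SK} as the maximum of $\langle x,\theta\rangle$ over
\[
\Theta=\{\theta:\ b_2\le\langle\theta,y\rangle\le b_1,\ \|\theta\|_2\le R\}.
\]
This also agrees with \eqref{eq:P}. Indeed, $\theta\in\Theta$ exactly when, for some $\varphi\in[\varphi_1,\varphi_2]$, it has coordinate $R\cos\varphi$ along $y$ and an orthogonal part of length at most $R\sin\varphi$. For fixed $\varphi$, the largest value of $\langle x,\theta\rangle$ is therefore $R(a\cos\varphi+h\sin\varphi)=R\|x\|_2\cos(\gamma-\varphi)$.
\end{Remark}

\begin{Remark}[The sign]
Thus our $P_j^+(\lambda)$ is exactly that of \cite{SK}. Our $P_j^-(\lambda)$ contains $m(-X_{\cdot j})=-m(X_{\cdot j})$, where \cite[Lemma 3.4]{SK} prints $+m(X_{\cdot j})$. The two coincide for the median and for centered features. Whenever $m(X_{\cdot j})\ge0$, the printed quantity is at least ours, so Theorem \ref{thm:main} implies the printed statement as well. When $m(X_{\cdot j})<0$, the printed statement can fail, as Section 4.1 shows.
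\end{Remark}

\begin{Remark}[Weights]
The proof is valid with any number at least $\|\zeta\|_\infty$ in place of $\lambda_{\max}$. This covers the penalty $\lambda\sum_j\omega_j|\beta_j|$, $\omega_j>0$, of \cite[Remark 3.3]{SK}. In the variables $\omega_j\beta_j$, that problem is \eqref{eq:model} with columns $X_{\cdot j}/\omega_j$, so we may define $b_2$ with $\tilde\lambda_{\max}=\lambda_{\max}/\min_j\omega_j$. Since $P$ is positively homogeneous, the test for $\lambda\in(0,\tilde\lambda_{\max}]$ reads $\max\{P_j^+(\lambda),P_j^-(\lambda)\}<\lambda\omega_j$.
\end{Remark}

\section{Numerical examples}

This section gives two examples, both computed exactly.

\subsection{Failure of the printed sign}

Let $\tau\ne\frac12$, $c=|\tau-\frac12|$, $p=1$, and let $n$ be arbitrary. Take
\[
y=\sign(\tau-\tfrac12)\,(1,\dots,1)^T,\qquad X_{\cdot1}=-y,\qquad\lambda=n/2.
\]
Then $\lambda_{\max}=L(y)=n(\frac12+c)>\lambda$. The objective $L((1+\beta)y)+\lambda|\beta|$ is strictly decreasing for $\beta\le-1$. Its slope is $\lambda_{\max}-\lambda>0$ on $(-1,0)$ and $\lambda_{\max}+\lambda$ on $(0,\infty)$. So the unique minimizer is $\beta=-1$, and the feature is active.

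On the other hand, $m(X_{\cdot1})=-cn$ and $R\|X_{\cdot1}\|_2=n/2$. With the printed sign, both $P_1^+(\lambda)$ and $P_1^-(\lambda)$ are at most $n/2-cn<\lambda$, and the feature is wrongly discarded. With the corrected sign, $\gamma=\varphi_1=0$ for $x=-X_{\cdot1}$. Hence $P_1^-(\lambda)=n/2+cn>\lambda$, and the feature is kept.

\subsection{Effect of the rescaling}

Let $\tau=\frac12$, $y=X_{\cdot1}=(1,1)^T$ and $X_{\cdot2}=(1,-1)^T$, so that $\lambda_{\max}=1$. Since $L(\pm X_{\cdot2})=1$, the comparison without rescaling ($s=0$) discards the second feature for no $\lambda\le1$. Here $\varphi_1=0$, $\cos\varphi_2=\lambda$ and $\gamma=\pi/2$, which gives $P_2^\pm(\lambda)=\sqrt{1-\lambda^2}$. Theorem \ref{thm:main} therefore discards this feature for $\lambda>1/\sqrt2$. The two lemmas give more: $v\ge\lambda$ and $L(y\pm X_{\cdot2})=1$, so the choice $s=1$ discards it for $\lambda>1/2$.

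\section{Conclusion}

We have proved the screening rule of Shang and Kong, with one necessary sign correction, by comparing a minimizer with a shrunken and rescaled copy of itself. In this proof, their circumscribed sphere is the inequality $\|z\|_1\le\sqrt n\|z\|_2$, and their two half-spaces are the two bounds on the optimal value. Lemma \ref{lem:key} uses only subadditivity and positive homogeneity, so it holds for any loss with these two properties.

\begin{thebibliography}{9}

\bibitem{EVR}
L.~El Ghaoui, V.~Viallon and T.~Rabbani, ``Safe feature elimination in sparse supervised learning,'' arXiv:1009.3515, 2010.

\bibitem{HED}
C.~Herzet, C.~Elvira and H.-P.~Dang, ``Region-free safe screening tests for $\ell_1$-penalized convex problems,'' in \emph{Proc. EUSIPCO}, 2022, hal-03806099.

\bibitem{LZ}
Y.~Li and J.~Zhu, ``$L_1$-norm quantile regression,'' \emph{J. Comput. Graph. Statist.}, vol.~17, pp.~163--185, 2008.

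\bibitem{SK}
P.~Shang and L.~Kong, ``$\ell_1$-norm quantile regression screening rule via the dual circumscribed sphere,'' arXiv:2012.09395, 2020.

\bibitem{W}
L.~Wang, ``$L_1$ penalized LAD estimator for high dimensional linear regression,'' arXiv:1202.6347, 2012.

\bibitem{XWR}
Z.~J.~Xiang, Y.~Wang and P.~J.~Ramadge, ``Screening tests for lasso problems,'' arXiv:1405.4897, 2014.

\end{thebibliography}

\end{document}
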